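# The Depth–Fidelity Law: Evolution Strategies without Resampling Are Optimal under Multiplicative Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

How much can a noisy black-box optimizer achieve with $B$ evaluations spread over $T$ generations? We answer this question, including the leading constant, for the $d$-dimensional sphere under multiplicative noise. Let $I$ be the Fisher information of the logarithmic noise. As $d\to\infty$, for every subexponential budget and every depth, the best possible reduction of log regret is
$$T\log\Big(1+\frac{IB}{Td^2}\Big)$$
to leading order. No algorithm does better, whatever use it makes of resampling, function values or surrogate models. Whenever a generation holds $O(d^2)$ evaluations, a rank-based evolution strategy that evaluates each candidate once attains this exponent. In that regime the same exponent is minimax optimal for strongly convex objectives with bounded Lipschitz Hessian, after a polynomial start-up phase. For rank-based algorithms, a multipolar Hardy inequality also gives an explicit limit at every budget and in every dimension $d\ge3$.

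## 1 Introduction

An optimizer with a fixed number of noisy evaluations can spend them on more generations, on larger populations, or on repeated measurements of each candidate. Noise handling in evolution strategies (ES) is largely the study of this choice.

Wang and Lu (2026) call it the *depth–fidelity trade-off*. They propose that, when rankings are unreliable, it is better to keep generations cheap and to handle the uncertainty through the selection weights. Their support consists of experiments, budget accounting and a one-generation Jensen inequality. This leaves three questions about the final regret. What is a given depth worth? Can some resampling rule beat one evaluation per candidate? How much does an ES lose against the best conceivable algorithm?

We settle all three in a standard model of severe misranking, the high-dimensional sphere with noise proportional to the objective. The answers follow from one formula, the *depth–fidelity law*
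$$\Lambda(B,T):=T\log\Big(1+\frac{IB}{Td^2}\Big).\tag{1}$$

The paper contributes the following.

- We prove that the optimal regret is $\exp\{-(1+o(1))\Lambda(B,T)+o(1)\}$ at every depth (Theorem 1).
- We prove a non-asymptotic limit for all rank-based algorithms (Theorem 2), and show that access to function values does not improve its exponent (Theorem 3).
- We show that an ES with fixed rank weights and no reevaluation attains the law, even with the default population size of CMA-ES (Theorem 4).
- We extend the law to smooth strongly convex objectives with unknown Hessian (Theorem 5).
- We separate the price of resampling into lost depth and lost Fisher information (Corollary 1).

Section 3 fixes the model and Section 4 describes the strategy. Section 5 states the theorems, and Section 6 applies them to noise handling. The appendices contain the proofs.

## 2 Related Work

**Noisy evolution strategies.** Progress-rate theory compares populations with resampling on the noisy sphere (Arnold and Beyer, 2001), analyzes rescaled mutations (Beyer, 1998), and identifies optimal recombination weights (Arnold, 2006). Akimoto et al. (2020) give rigorous error bounds in the noise-free case. These are one-step analyses within particular families of strategies. Jebalia et al. (2011) prove convergence or divergence of the scale-invariant $(1+1)$-ES under multiplicative noise. Cauwet (2014) proves log-linear convergence with fixed resampling when the noise decays faster than the objective. Our strategy combines Beyer's rescaled mutations and Arnold's weighted recombination with the classical scores of rank tests (Hájek and Šidák, 1967). What is new is its analysis over a whole run and its optimality among all algorithms.

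**Lower bounds, and our position.** Counting bounds for comparison-based search (Fournier and Teytaud, 2011) do not depend on the noise law. Under additive noise, query complexity has been studied up to constant factors by Jamieson et al. (2012), Shamir (2013), Zhang et al. (2026) and Loginov et al. (2026). The last of these also bounds the number of rounds. Chen et al. (2026) apply the van Trees inequality to estimation from noisy comparisons. We know of no earlier exact budget–depth trade-off for this problem, and of no proof that an ES matches all algorithms in the leading constant.

Tracking the Fisher information of a posterior is the idea behind the van Trees inequality (Gill and Levit, 1995). The Hardy inequality we combine it with is due to Cazacu and Zuazua (2013). Formula (1) has the form of the error decay in Gaussian feedback communication (Schalkwijk and Kailath, 1966), with depth in the role of bandwidth. Here no power constraint is imposed. One emerges from the geometry of the objective.

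## 3 Preliminaries

### 3.1 Optimization under Multiplicative Noise

Unless stated otherwise, the objective is $f(x)=\|x-\theta\|^2$ on $\mathbb R^d$, with $d\ge3$. The unknown optimum $\theta$ is drawn from $\pi=\mathcal N(0,\mathrm{Id}/d)$, so the regret at the origin tends to $1$. An oracle call returns
$$y(x)=f(x)\,e^{\varepsilon},\qquad\text{equivalently}\qquad Y(x)=\log f(x)+\varepsilon,$$
with fresh independent noise $\varepsilon$. Gaussian $\varepsilon$ gives the log-normal noise model of the `bbob-noisy` suite (Hansen et al., 2009).

**Assumption 1 (Regular noise).** The law of $\varepsilon$ does not depend on $d$. It has density $\varphi=e^{-V}$, where $V\in C^2(\mathbb R)$ and $|V''|\le L$.

This covers Gaussian, logistic, Student and Cauchy noise. We write $\Phi$ for the distribution function, $\psi=V'$ for the score, and $I=\mathbb E\psi(\varepsilon)^2$ for the Fisher information. Algorithms and constants may depend on the noise law.

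### 3.2 Fixed-Budget, Fixed-Depth Protocol

A *$(B,T)$-algorithm*, with $T\le B$, runs at most $T$ generations. In generation $t$ it chooses a number $C_t$ and a list of $C_t$ query points, repetitions allowed. These choices are measurable functions of its random seed and of earlier feedback, and $\sum_tC_t\le B$ on every history. It then recommends a point $\hat x$, with simple regret $r_B=f(\hat x)$.

A general algorithm sees all the noisy values. A *rank-based* algorithm sees only their ordering within each generation. Reevaluations chosen in response to feedback count as a new generation. Taking $T=B$ therefore covers every sequential method, including racing, Bayesian optimization and the RB-PEM method of Wang and Lu.

### 3.3 Misranking and the Information in a Query

For a query $x_i$, put
$$u_i=\frac{\theta-x_i}{\|\theta-x_i\|^2},\qquad\text{so that}\qquad\nabla_\theta\log f(x_i)=2u_i.\tag{2}$$
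These vectors govern both lower bounds on regret. In an isotropic population, the values $\log f(x_i)$ typically differ by $O(d^{-1/2})$, while the noise has order one. Each pair is thus misranked with probability $1/2-o(1)$.

## 4 Method: Score Weights, Large Mutations, and Small Steps

### 4.1 Score Weights

Let $\varepsilon_{1:\lambda}\le\dots\le\varepsilon_{\lambda:\lambda}$ be the order statistics of $\lambda$ noise samples. For rank weights $w(1),\dots,w(\lambda)$, which may be negative, define
$$\kappa=-\frac1\lambda\sum_{j=1}^\lambda w(j)\,\mathbb E\psi(\varepsilon_{j:\lambda}).$$
We call the weights *$K$-regular* if
$$\frac1\lambda\sum_jw(j)^2=1,\qquad|w(j)|\le K,\qquad|w(j+1)-w(j)|\le\frac K\lambda,\qquad\kappa\ge\frac1K.$$
Cauchy–Schwarz gives $\kappa^2\le I$. Large populations come arbitrarily close to equality.

**Lemma 1.** For every $\delta\in(0,1)$ there are $K$ and $\lambda_0$ such that, for each $\lambda\ge\lambda_0$, some $K$-regular weights have $\kappa^2\ge(1-\delta)I$.

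*Proof.* The function $g=-\psi\circ\Phi^{-1}$ has norm $\sqrt I$ in $L^2(0,1)$. Choose a Lipschitz function $a$ with $\int a^2=1$ and $\int ag>\sqrt{(1-\delta)I}$. Let $w(j)$ be $a(j/\lambda)$ times a normalizing factor, which tends to $1$. If $r$ is the rank of $\varepsilon_1$ among $\lambda$ noise samples, then $\kappa=\mathbb E[w(r)g(\Phi(\varepsilon_1))]$. Since $r/\lambda\to\Phi(\varepsilon_1)$, dominated convergence gives $\kappa\to\int ag$. ∎

### 4.2 The Score-Weighted ES

Fix a small slack $\gamma>0$ and set
$$\rho=\frac{\kappa^2\lambda}{d^2},\qquad\eta=\frac{\kappa}{d(1+\rho)}.$$
Generation $t$ draws $z_{t,1},\dots,z_{t,\lambda}$ independently and uniformly from the unit sphere. It evaluates each candidate $x_{t,i}=m_t+\sigma_tz_{t,i}$ once and observes the ranks $r_{t,i}$, with rank $1$ for the smallest value. It then updates
$$m_{t+1}=m_t+\eta\sum_{i=1}^\lambda w(r_{t,i})(x_{t,i}-m_t),\qquad\sigma_{t+1}^2=\frac{\sigma_t^2}{1+(1-\gamma)\rho}.\tag{3}$$
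The default start is $m_0=0$, $\sigma_0=1$, and the recommendation is the last mean. The strategy never observes its distance to the optimum. We prove that this distance follows the schedule $\sigma_t$ by itself.

## 5 Theory

### 5.1 The Depth–Fidelity Law

**Theorem 1.** Let Assumption 1 hold and fix $\delta\in(0,1)$. Let $d\to\infty$, with any $1\le T\le B$ such that $\log B=o(d)$.

(a) Every $(B,T)$-algorithm satisfies, with probability $1-o(1)$,
$$\log(1/r_B)\le(1+\delta)\Lambda(B,T)+\delta.$$

(b) Some rank-based $(B,T)$-algorithm satisfies, with probability $1-o(1)$,
$$\log(1/r_B)\ge(1-\delta)\Lambda(B,T)-\delta.$$
If $B/T=O(d^2)$, it can be taken to be the score-weighted ES.

Appendix E derives this from Theorems 3 and 4 below.

### 5.2 A Limit for Rankings in Every Dimension

The first bound needs no asymptotics, and it explains the form of the law.

**Theorem 2.** Let the noise have any density $\varphi$ with $\sqrt\varphi\in H^1(\mathbb R)$, and put $I=4\int((\sqrt\varphi)')^2$. For all $d\ge3$, every rank-based $(B,T)$-algorithm satisfies
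$$\mathbb E\Big[\frac1{r_B}\Big]\le\Big(\frac d{d-2}\Big)^2\Big(1+\frac{IB}{T(d-2)^2}\Big)^T.$$

A ranking is unchanged by a common shift of the log-values. Its information about $\theta$ is therefore controlled by the empirical variance of the vectors $u_i$. That variance is exactly the potential in the multipolar Hardy inequality. It follows that a generation multiplies the Fisher information of the posterior by at most $1+IC_t/(d-2)^2$ on average (Appendix B).

### 5.3 Function Values Do Not Help

**Theorem 3.** Let Assumption 1 hold, fix $\delta\in(0,1)$, and let $\log B=o(d)$. With probability $1-o(1)$, uniformly over all algorithms with budget $B$,
$$\frac1{r_B}\le(1+\delta)\prod_t\Big(1+\frac{(1+\delta)IC_t}{d^2}\Big).$$

Values also reveal the common level of a generation. If that information is counted, the argument for Theorem 2 yields $4I$ in place of $I$. The proof of Theorem 3 (Appendix C) shows that the extra information is useless. At any one scale it can be described by boundedly many numbers, at a cost of $o(d)$ nats, whereas a constant-factor gain in regret requires order $d$ nats.

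### 5.4 One Evaluation per Candidate Suffices

**Theorem 4.** Let Assumption 1 hold and fix $K$. For every sufficiently small $\gamma>0$ there is $c>0$ such that the following holds for all large $d$. Suppose that the weights are $K$-regular, that $\rho\le K$, and that $\theta$ satisfies $\big|\|m_0-\theta\|^2/\sigma_0^2-1\big|\le\gamma$. Then, with probability at least $1-T^2e^{-cd}$,
$$\left|\frac{\|m_t-\theta\|^2}{\sigma_0^2\,(1+(1-\gamma)\rho)^{-t}}-1\right|\le3\sqrt\gamma\qquad\text{for all }t\le T.$$
The same holds for any objective $f$ for which $\log f(x)-\log\|x-\theta\|^2$ stays within $1/d$ of a constant on $0<\|x-\theta\|\le3\sigma_0$.

Thus any regular weights realize the law with $\kappa^2$ in place of $I$. The proof is in Appendix D.

### 5.5 Beyond the Sphere

For $\beta\ge2$, let $\mathcal F_\beta$ be the class of $C^2$ objectives such that:

- the minimum value is $0$, attained at some $\theta$ with $\|\theta\|\le2$;
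- $\mathrm{Id}\preceq\nabla^2f\preceq\beta\,\mathrm{Id}$;
- $\nabla^2f$ is $\beta$-Lipschitz in operator norm.

**Theorem 5.** Let Assumption 1 hold and fix $\delta\in(0,1)$. Suppose that $(d\beta)^8\le T\le B=O(Td^2)$ and $\log B=o(d)$. Some $(B,T)$-algorithm, knowing only $\beta$ and the noise law, achieves $\log(1/r_B)\ge(1-\delta)\Lambda(B,T)$ with probability $1-o(1)$, uniformly on $\mathcal F_\beta$. For every $(B,T)$-algorithm there is an $f\in\mathcal F_\beta$ on which $\log(1/r_B)\le(1+\delta)\Lambda(B,T)$ with probability $1-o(1)$.

The condition number therefore affects only the start-up cost.

## 6 Consequences for Noise Handling

### 6.1 The Value of Depth

For fixed $B$, the exponent $\Lambda(B,T)$ increases strictly with $T$, towards $IB/d^2$. A method that spends $n=B/T$ evaluations per generation can retain the fraction $\log(1+x)/x$ of this limit, where $x=In/d^2$.

| $In/d^2$ | 0.1 | 1 | 10 | 100 |
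|---|---|---|---|---|
| Fraction retained | 95% | 69% | 24% | 4.6% |

By Lemma 1 and Theorem 4, the ES approaches the full limit whenever $\lambda\to\infty$ and $\lambda=o(d^2)$. This includes $\lambda=4+\lfloor3\ln d\rfloor$.

Theorem 2 is already informative at benchmark sizes. For $d=40$, $B=100d$ and $\varepsilon\sim\mathcal N(0,1)$, every rank-based algorithm has $\mathbb E[1/r_B]\le17.7$, and hence $\mathbb E\log_{10}r_B\ge-1.25$.

### 6.2 The Price of Fidelity

Let $\mathrm{Agg}$ be a positive aggregate of $k$ values with $\mathrm{Agg}(cy)=c\,\mathrm{Agg}(y)$ for $c>0$, such as a mean or a median. Put $\bar\varepsilon=\log\mathrm{Agg}(e^{\varepsilon_1},\dots,e^{\varepsilon_k})$ and
$$I_k=\mathbb E\Big(\mathbb E\Big[\sum_{j=1}^k\psi(\varepsilon_j)\,\Big|\,\bar\varepsilon\Big]\Big)^2.$$

**Corollary 1.** Under Assumption 1, an algorithm that sees only the ranks of $k$-fold aggregates satisfies Theorem 2 with $I_k/k$ in place of $I$. Moreover $I_k\le kI$, with equality exactly when $\sum_j\psi(\varepsilon_j)$ is almost surely a function of $\bar\varepsilon$.

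At a fixed population size, resampling therefore has two possible costs. It divides the depth by $k$, and it multiplies the information per evaluation by $I_k/(kI)\le1$.

Under log-normal noise, the arithmetic mean has $I_k<kI$ for every $k\ge2$, since the sum of the values does not determine their product. Ranking by that mean is strictly suboptimal, however the strategy is tuned. The geometric mean has $I_k=kI$. By Theorem 4, it loses nothing to leading order when $k$ is fixed and $\lambda=o(d^2)$.

This proves the depth-over-fidelity principle in the present model and also shows its limit. Resampling cannot improve the optimal exponent, but lost depth becomes costly only once $k\lambda$ reaches order $d^2/I$.

## 7 Conclusion

Under multiplicative noise, the budget, the depth, the dimension and the Fisher information of the noise determine the best attainable regret exponent. A rank-based ES attains it while misranking almost half of all pairs.

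The matching bounds are asymptotic in $d$, for a fixed noise law and subexponential budgets. The ES is tuned to that law and, on the sphere, to the initial distance. We do not claim that standard CMA-ES or RB-PEM attains the law. Exact laws for additive noise, and for noise that vanishes as $d$ grows, are not addressed here.

## Impact Statement

This work is theoretical. Its bounds may help practitioners avoid spending evaluations where no gain is possible. We see no specific societal risk.

## Appendix A: Auxiliary Facts

**Lemma 2.** Under Assumption 1, $\varphi$ is bounded, $\mathbb E\psi(\varepsilon)=0$, and $0<I\le L$. For all $\Delta$,
$$\mathbb E\big[(\varphi(\varepsilon-\Delta)/\varphi(\varepsilon))^2\big]\le e^{3L\Delta^2}.\tag{4}$$
For every $\gamma>0$ there is $\Delta_0>0$ such that
$$\mathbb E\,e^{\gamma[V(\varepsilon-\Delta)-V(\varepsilon)]}\le e^{\gamma(1+2\gamma)I\Delta^2/2}\qquad\text{for }|\Delta|\le\Delta_0.\tag{5}$$

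*Proof.* Taylor's theorem gives $|V(x+s)-V(x)-s\psi(x)|\le Ls^2/2$. In particular,
$$\varphi(x+s)\ge\varphi(x)e^{-s\psi(x)-Ls^2/2}.$$
Integrating over $s$ bounds $\varphi$. Integrating over $x$ gives $\mathbb Ee^{-s\psi(\varepsilon)}\le e^{Ls^2/2}$ for all real $s$. Together with the Taylor bound, this proves (4).

Let $M_\gamma(\Delta)$ be the left side of (5), for any real $\gamma$. The same bounds justify differentiating twice under the expectation, so
$$M_\gamma'(0)=-\gamma\,\mathbb E\psi,\qquad M_\gamma''(0)=\gamma\,\mathbb EV''+\gamma^2I.$$
Since $M_{-1}\equiv1$, we get $\mathbb E\psi=0$ and $I=\mathbb EV''\le L$. Also $I>0$, because $V$ is not constant. Hence $M_\gamma''(0)=\gamma(1+\gamma)I$, which gives (5). ∎

We say that $X$ has *variance proxy* $v$ if $\mathbb Ee^{sX}\le e^{vs^2/2}$ for all real $s$. Then $\Pr(|X|>x)\le2e^{-x^2/(2v)}$. Averaging over a Gaussian $s$ also gives
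$$\mathbb E\,e^{aX^2/(2v)}\le(1-a)^{-1/2}\qquad(0\le a<1).\tag{6}$$
A coordinate of a uniform unit vector in $\mathbb R^n$ has variance proxy $1/n$.

We also use the exponential Efron–Stein inequality, in the following special case of Boucheron et al. (2013, Theorem 6.16). Let $U$ be a bounded function of independent inputs, and let $U^{(i)}$ be its value after input $i$ is independently redrawn. Put $\mathcal V=\sum_i\mathbb E[(U-U^{(i)})^2\mid\text{inputs}]$. Then
$$\mathbb E\,e^{s(U-\mathbb EU)}\le\mathbb E\,e^{2s^2\mathcal V}\qquad\text{for all real }s.\tag{7}$$

## Appendix B: The Limit for Rank-Based Algorithms

**Lemma 3 (Cazacu–Zuazua; Hardy).** Fix $x_1,\dots,x_n\in\mathbb R^d$, define $u_i(\theta)$ by (2), and let $\bar u$ be their mean. For $g\in H^1(\mathbb R^d)$,
$$\int g^2\,\frac1n\sum_i\|u_i-\bar u\|^2\le\frac{\int\|\nabla g\|^2}{(d-2)^2},\qquad\int g^2\|u_1\|^2\le\frac{4\int\|\nabla g\|^2}{(d-2)^2}.$$

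*Proof.* We have $\operatorname{div}u_i=(d-2)\|u_i\|^2$. For smooth compactly supported $g$, integration by parts gives
$$0\le\int\|\nabla g+ag\bar u\|^2=\int\|\nabla g\|^2-a(d-2)\int g^2\,\frac1n\sum_i\|u_i\|^2+a^2\int g^2\|\bar u\|^2.$$
Take $a=d-2$ for the first inequality. Take $n=1$ and $a=(d-2)/2$ for the second. Density and Fatou's lemma extend both to $H^1$. ∎

**Proof of Theorem 2.** Condition on the algorithm's seed. For a density $p$ on $\mathbb R^d$, write $J(p)=4\int\|\nabla\sqrt p\|^2$. Then $J(\pi)=d^2$.

*Step 1 (information in a ranking).* Consider a generation with queries $x_1,\dots,x_n$. For $v\in\mathbb R^n$, let $Q_R(v)$ be the probability that $(v_i+\varepsilon_i)_i$ has ranking $R$. Squared Hellinger distance decreases under measurable maps and is subadditive over products. Therefore
$$\sum_R\Big(\sqrt{Q_R(v)}-\sqrt{Q_R(v')}\Big)^2\le\sum_i\big\|\sqrt\varphi(\cdot-v_i)-\sqrt\varphi(\cdot-v_i')\big\|_{L^2}^2\le\frac I4\|v-v'\|^2.$$
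Rankings ignore common shifts. The likelihood of $R$ is thus $q_R(\theta)=Q_R(v(\theta))$, where $v(\theta)$ is the vector $(\log\|x_i-\theta\|^2)_i$ with its mean subtracted. Since $\nabla v_i=2(u_i-\bar u)$, almost everywhere
$$\sum_R\|\nabla\sqrt{q_R}\|^2\le I\sum_i\|u_i-\bar u\|^2.\tag{8}$$

*Step 2 (one posterior update).* Let $p$ be the current posterior, with $\sqrt p\in H^1$. Each $\sqrt{q_R}$ is bounded, and locally Lipschitz away from the finitely many queries. By (8) and Lemma 3, $\sqrt{pq_R}\in H^1$. The next posterior $p'$ satisfies
$$\mathbb EJ(p')=4\sum_R\int\|\nabla\sqrt{pq_R}\|^2=J(p)+4\int p\sum_R\|\nabla\sqrt{q_R}\|^2\le J(p)\Big(1+\frac{In}{(d-2)^2}\Big).$$
The cross term vanishes because $\sum_Rq_R=1$. The last step is (8) followed by Lemma 3.

*Step 3 (iteration).* Let $p_t$ be the posterior after $t$ generations, with $C_t=0$ for unused generations. By Step 2,
$$J(p_t)\Big/\prod_{s<t}\Big(1+\frac{IC_s}{(d-2)^2}\Big)$$
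is a supermartingale. By the AM–GM inequality, the product at $t=T$ is always at most $(1+IB/(T(d-2)^2))^T$. Finally, the second inequality of Lemma 3 gives $\mathbb E[1/r_B]\le\mathbb EJ(p_T)/(d-2)^2$. ∎

**Proof of Corollary 1.** We use the classical projection argument for scores, as in Stam's inequality (Stam, 1959). Adding $s$ to every $\varepsilon_j$ adds $s$ to $\bar\varepsilon$. Differentiating at $s=0$ gives, for every test function $g$,
$$\mathbb Eg'(\bar\varepsilon)=\mathbb E\Big[g(\bar\varepsilon)\sum_j\psi(\varepsilon_j)\Big].$$
So $\bar\varepsilon$ has an absolutely continuous density with score $\mathbb E[\sum_j\psi(\varepsilon_j)\mid\bar\varepsilon]$ and Fisher information $I_k$. Conditional Jensen gives $I_k\le kI$ and the equality case. Now apply Theorem 2 with noise $\bar\varepsilon$ and budget $B/k$. ∎

## Appendix C: The Limit for All Algorithms

**Proof of Theorem 3.** Condition on the seed. No estimate below depends on the algorithm. Append one last generation that queries $\hat x$ repeatedly, so that there are exactly $B+1$ queries. Each $x_i$ is a function of $Y_1,\dots,Y_{i-1}$. By induction every posterior has a density, so almost surely no query equals $\theta$.

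*Step 1 (a barrier).* For a query $i$ in generation $t$, put
$$P_i=(1+\delta)\prod_{s<t}\Big(1+\frac{(1+\delta)IC_s}{d^2}\Big).$$
These numbers are nondecreasing and lie in $[1,2e^{2IB}]$. If $N$ queries precede the generation of $i$, telescoping gives
$$P_i=(1+\delta)\Big(1+\frac I{d^2}\sum_{j\le N}P_j\Big).\tag{9}$$
For a nonempty interval $S\subset\{1,\dots,B+1\}$, define
$$e_S=\frac{\sum_{i\in S}u_i}{\sum_{i\in S}\|u_i\|^2}.$$
Say that $S$ *violates* the barrier if $\|e_S\|^2P_{\max S}<1$. Since $e_{\{i\}}=\theta-x_i$, it suffices to prove that a violation has probability $o(1)$.

Suppose that $S$ does not violate the barrier. Let $\bar u$ and $a$ be the means of $u_i$ and $\|u_i\|^2$ over $S$. Then $\bar u=ae_S$, and
$$\frac1{|S|}\sum_{i\in S}\|u_i-\bar u\|^2=a-a^2\|e_S\|^2\le\frac1{4\|e_S\|^2}\le\frac{P_{\max S}}4.\tag{10}$$

*Step 2 (a family of simulated oracles).* Fix $\gamma\in(0,1/10)$ so small that
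$$\frac{1-\gamma}{1+2\gamma}>(1+2\gamma)^3\Big(\frac1{1+\delta}+5\gamma\Big).\tag{11}$$
Put $n_\gamma=2+\lceil\log(1/\gamma)/\log(1+\gamma)\rceil$. A *descriptor* $D=(N,S,\ell,b)$ consists of:

- an integer $0\le N\le B$ and an interval $S\subset\{1,\dots,B+1\}$;
- a length $\ell>0$ whose square is a power of two in $[\gamma e^{-2IB}/2,\,1]$;
- a sequence $b_1,\dots,b_N$ of multiples of $1/(Bd)$ in $[-1,1]$, with at most $n_\gamma$ constant pieces.

The number $n_{\mathcal D}$ of descriptors is at most $(Bd)^{O(1)}=e^{o(d)}$.

Let $\omega$ be a uniform unit vector, independent of $\theta$ and of the run. For a fixed descriptor put $\theta'=\theta+\ell\omega$. Let $G_i=\|x_i-\theta'\|^2-\ell^2$ when this is positive, and $G_i=1$ otherwise. Expanding the square shows that
$$G_i\|u_i\|^2=1+2\ell\langle u_i,\omega\rangle\qquad\text{whenever the right side is positive.}\tag{12}$$

Define a second law $Q_D$ for $(\omega,\theta',Y_1,\dots,Y_N)$. Under $Q_D$, the vector $\omega$ is uniform, $\theta'\sim\pi$ is independent of it, and the oracle answers $Y_i=\log G_i+b_i+\varepsilon_i$. Thus $\omega$ is independent of $(\theta',Y_1,\dots,Y_N)$ under $Q_D$. On the true run, the log-likelihood ratio of the true law to $Q_D$ is
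$$Z_D=\frac d2\big(\ell^2+2\ell\langle\theta,\omega\rangle\big)+\sum_{i\le N}\big[V(\varepsilon_i-\Delta_i)-V(\varepsilon_i)\big],\qquad\Delta_i=\log(G_i\|u_i\|^2)+b_i.$$

If every generation that meets $S$ starts at an index at most $N+1$, set
$$v_D=\sum_{i\in S}\frac{\theta'-x_i}{G_i}.$$
Otherwise set $v_D=0$. This vector is a function of $(\theta',Y_1,\dots,Y_N)$. Let $c_D$ be the cosine of its angle with $\omega$, with $c_D=0$ when $v_D=0$. A change of measure and (6) give
$$\mathbb E\,e^{(1-\gamma)dc_D^2/2-Z_D}\le\mathbb E_{Q_D}e^{(1-\gamma)dc_D^2/2}\le\gamma^{-1/2}.$$

Next take $\Delta_0$ from (5), and put $\tilde\Delta_i=\Delta_i\mathbf 1\{|\Delta_i|\le\Delta_0\}$. This variable is determined by $\theta$, $\omega$ and $\varepsilon_1,\dots,\varepsilon_{i-1}$. Iterating (5) gives
$$\mathbb E\exp\Big(\gamma\sum_{i\le N}\Big[V(\varepsilon_i-\tilde\Delta_i)-V(\varepsilon_i)-\tfrac12(1+2\gamma)I\tilde\Delta_i^2\Big]\Big)\le1.$$

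Apply Markov's inequality at level $d\,n_{\mathcal D}$ to the last two displays, and take a union bound. We obtain an event $\mathcal E$ of probability $1-o(1)$ on which, simultaneously for all $D$ with $\max_{i\le N}|\Delta_i|\le\Delta_0$,
$$(1-\gamma)c_D^2\le\ell^2+2\ell\langle\theta,\omega\rangle+(1+2\gamma)\frac Id\sum_{i\le N}\Delta_i^2+o(1).\tag{13}$$

*Step 3 (the first violation).* Fix a run that has a violation and $\|\theta\|\le2$. Consider the first generation in which a violating interval ends. Let $P$ be its barrier, and let $N$ be the number of earlier queries. Choose a violating interval $S$ that ends in this generation, taking a singleton if possible. Choose $\ell$ with
$$\chi:=\ell^2P\in[\gamma,2\gamma).$$

Partition $\{1,\dots,N\}$ into intervals as follows. Among the earlier generations with barrier at most $\gamma P$, if there are any, the last forms one block and the others form a set $O$. By (9),
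$$\frac I{d^2}\sum_{i\in O}P_i\le\gamma P.$$
The remaining indices have $P_i\in(\gamma P,P]$. Divide them into at most $n_\gamma-2$ blocks, on each of which $P_i$ varies by a factor of at most $1+\gamma$.

Let $\bar u_i$ be the mean of the vectors $u_j$ over the block containing $i$, and set $\bar u_i=0$ on $O$. No interval inside $\{1,\dots,N\}$ violates the barrier. So (10) holds on each block, and $\|u_i\|^2\le P_i$ for all $i\le N$. Writing $\Sigma=\sum_{i\le N}\|u_i-\bar u_i\|^2$ and using (9), we get
$$1+\frac{4I}{d^2}\Sigma\le1+(1+\gamma)\frac I{d^2}\sum_{i\le N}P_i+4\gamma P\le P\Big(\frac1{1+\delta}+5\gamma\Big).\tag{14}$$

*Step 4 (good directions).* None of the choices in Step 3 involves $\omega$. Put $\zeta=2\sqrt{\log(Bd)/d}=o(1)$. Call $\omega$ *good* if both of the following hold:

1. $|\langle v,\omega\rangle|\le\zeta\|v\|$ for every $v\in\{\theta,e_S,u_1,\dots,u_{B+1}\}$;
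2. $\sum_{i\le N}\langle u_i-\bar u_i,\omega\rangle^2\le(1+\gamma)\Sigma/d$.

The first condition fails with probability at most $2(B+3)/(Bd)^2=o(1)$. By Markov's inequality, the second holds with probability at least $\gamma/(1+\gamma)$. So, given the run, $\omega$ is good with probability at least $\gamma/2$ for large $d$.

Fix a good $\omega$. For $i\le N$ we have $\ell\|u_i\|\le1$. Hence $\ell\langle u_i,\omega\rangle$ and $\ell\langle\bar u_i,\omega\rangle$ are at most $\zeta$ in absolute value. Complete the descriptor by letting $b_i$ be the grid point nearest to $-\log(1+2\ell\langle\bar u_i,\omega\rangle)$. By (12),
$$|\Delta_i|\le(2+o(1))\,\ell\,|\langle u_i-\bar u_i,\omega\rangle|+\frac1{Bd}=o(1).$$
It follows that $\sum_{i\le N}\Delta_i^2\le4(1+\gamma)^2\ell^2\Sigma/d+o(1)$. By (14), the right side of (13) is at most
$$\chi(1+2\gamma)^3\Big(\frac1{1+\delta}+5\gamma\Big)+o(1).\tag{15}$$

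*Step 5 (a violation reveals $\omega$).* If $S$ is a singleton, then $v_D$ is a positive multiple of $e_S+\ell\omega$. Otherwise no singleton in $S$ violates the barrier, so $\ell\|u_i\|\le1$ on $S$. Then (12) gives
$$\frac{\theta'-x_i}{G_i}=\frac{u_i+\ell\|u_i\|^2\omega}{1+2\ell\langle u_i,\omega\rangle}=u_i+\ell\|u_i\|^2\omega+O(\zeta\ell\|u_i\|^2).$$
In both cases $v_D$ is a positive multiple of $e_S+\ell\omega+O(\zeta\ell)$. The violation gives $\|e_S\|^2<\ell^2/\chi$, and goodness then gives $|\langle e_S,\omega\rangle|=o(\ell)$. Consequently
$$c_D^2\ge\frac\chi{1+\chi}-o(1)\ge\frac\chi{1+2\gamma}-o(1).$$
Since $\chi\ge\gamma$, this bound, (15) and (11) show that (13) fails for large $d$. Therefore
$$\frac\gamma2\Pr(\text{violation and }\|\theta\|\le2)\le\Pr(\mathcal E^c)=o(1).$$
Finally, $\Pr(\|\theta\|>2)=o(1)$. ∎

## Appendix D: Analysis of the Score-Weighted ES

**Proof of Theorem 4.** Constants may depend on $K$. Note that $\lambda\le K^3d^2$. Put $a_t=\|m_t-\theta\|^2/\sigma_t^2$. In Steps 1–3 we condition on the past, assume $a=a_t\in[1/2,2]$, and drop the index $t$.

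Let $e$ be the unit vector along $m-\theta$, let $\xi_i=\langle z_i,e\rangle$, and let $\alpha=2\sqrt a/(1+a)\le1$. Up to a common constant, $\log f(x_i)$ equals $X_i=\log(1+\alpha\xi_i)$. Define
$$U=\sum_iw(r_i)\xi_i,\qquad W=\sum_iw(r_i)(z_i-\xi_ie).$$
Then (3) reads
$$a_{t+1}=(1+(1-\gamma)\rho)\big[(\sqrt a+\eta U)^2+\eta^2\|W\|^2\big].\tag{16}$$

*Step 1 (mean progress).* Let $F$ be the distribution function of $X_1+\varepsilon_1$. Since $\varphi$ is bounded,
$$\|F-\Phi\|_\infty\le C\,\mathbb E\min(1,|X_1|)=O(d^{-1/2}).$$
The polynomial $b(p)=\mathbb E\,w(1+\mathrm{Bin}(\lambda-1,p))$ satisfies $|b|,|b'|\le K$ on $[0,1]$. The expected weight of a candidate with latent value $x$ is
$$A(x)=\mathbb E[w(r_1)\mid X_1=x]=\int b(F(v))\,\varphi(v-x)\,dv.$$
We have $|A|\le K$ and $|A''|\le K\int|\varphi''|\le2KL$. Moreover,
$$A'(0)=\mathbb E[b(F(\varepsilon))\psi(\varepsilon)]=\mathbb E[b(\Phi(\varepsilon))\psi(\varepsilon)]+O(d^{-1/2})=-\kappa+O(d^{-1/2}).$$
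Use Taylor's theorem when $|\xi_1|\le1/2$, and boundedness of $A$ otherwise. This gives $A(X_1)=A(0)+A'(0)\alpha\xi_1+O(\xi_1^2)$. Since $\mathbb E\xi_1=0$, $\mathbb E\xi_1^2=1/d$ and $\mathbb E|\xi_1|^3=O(d^{-3/2})$,
$$\eta\,\mathbb EU=\eta\lambda\,\mathbb E[A(X_1)\xi_1]=-\frac{\rho\alpha}{1+\rho}+O(\rho d^{-1/2}).\tag{17}$$

*Step 2 (fluctuations).* Redrawing $(\xi_i,\varepsilon_i)$ moves every other rank by at most one. Hence
$$|U-U^{(i)}|\le K\Big(|\xi_i|+|\xi_i'|+\frac1\lambda\sum_j|\xi_j|\Big),\qquad\mathcal V\le3K^2\Big(2\sum_j\xi_j^2+\frac\lambda d\Big).$$
For $s^2\le d/(48K^2)$, inequalities (7) and (6) give
$$\mathbb E\,e^{s(U-\mathbb EU)}\le e^{Cs^2\lambda/d}.$$
For larger $|s|$, use $|U-\mathbb EU|\le K\sum_i|\xi_i|+K\lambda/\sqrt d$. This bounds the left side by
$$2^\lambda\exp\Big(\frac{K^2s^2\lambda}{2d}+\frac{K|s|\lambda}{\sqrt d}\Big),$$
which is again at most $e^{Cs^2\lambda/d}$. Because $\eta^2\lambda=\rho/(1+\rho)^2$, the variable $\tilde U=\eta(U-\mathbb EU)$ has variance proxy $C\rho/d$.

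Now condition also on all $(\xi_i,\varepsilon_i)$. Then $W=\sum_ic_iv_i$, where $c_i^2=w(r_i)^2(1-\xi_i^2)$ and the $v_i$ are independent uniform unit vectors in $e^\perp$. For the partial sums $W_j$, the process $\|W_j\|^2-\sum_{i\le j}c_i^2$ is a martingale with increments $2c_j\langle W_{j-1},v_j\rangle$.

Fix $\tau\in(0,1)$, and stop this martingale when its absolute value first exceeds $\tau\lambda$. Before that time $\|W_{j-1}\|^2\le2\lambda$, so the stopped martingale has variance proxy $8\lambda^2/(d-1)$. Also, $\max_i\xi_i^2\le\tau$ except with probability $2\lambda e^{-\tau d/2}$. Thus, for some $c=c(\tau)>0$ and all large $d$,
$$\big|\|W\|^2-\lambda\big|\le2\tau\lambda\quad\text{and}\quad\tilde U^2\le\tau\rho\qquad\text{with probability at least }1-e^{-cd}.\tag{18}$$

*Step 3 (the recursion).* Put $q=(1-a)/(1+a)$. A direct calculation gives
$$(1+\rho)\Big[\Big(\sqrt a-\frac{\rho\alpha}{1+\rho}\Big)^2+\frac\rho{(1+\rho)^2}\Big]=a+\frac{\rho\,q^2(1+a+\rho a)}{1+\rho}=:\Psi(a).$$
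Substituting (17) into (16), we obtain
$$a_{t+1}=a_t+\frac\rho{1+\rho}h(a_t)+M_t+R_t,\qquad h(a)=q^2(1+a+\rho a)-\gamma\Psi(a).\tag{19}$$
Here $M_t=2(1+(1-\gamma)\rho)(\sqrt a+\eta\mathbb EU)\tilde U$ has conditional variance proxy $C\rho/d$. The remainder satisfies
$$|R_t|\le C\Big(\rho d^{-1/2}+\tilde U^2+\eta^2\big|\|W\|^2-\lambda\big|\Big).$$
By (18), for any fixed $\tau>0$ we have $|R_t|\le\tau\rho$ except with probability $e^{-cd}$.

*Step 4 (confinement).* Let $\nu=\sqrt{\gamma/(2+\rho)}$ and $\mathcal J=[1-4\nu,1+\nu]$. On $\mathcal J$,
$$h(a)=\tfrac14(2+\rho)(1-a)^2-\gamma+O(\gamma^{3/2}).$$
For small $\gamma$, we therefore have:

- $\mathcal J\subset[1/2,2]$, and $|h|\le4\gamma\le\nu/4$ on $\mathcal J$;
- $h\le-\gamma/2$ on $[1,1+\nu]$;
- $h\ge\gamma/2$ on $[1-4\nu,1-3\nu]$.

Take $\tau=\gamma/(4(1+K))$. Set $M_t=R_t=0$ once $a_t$ has left $\mathcal J$. The sum of the $M_t$ over a window of at most $\lceil1/\rho\rceil$ consecutive generations has variance proxy $O(1/d)$. So, with probability at least $1-T^2e^{-cd}$, all these window sums are at most $\tau$ in absolute value and all $|R_t|\le\tau\rho$. On this event, the sum of $M_t+R_t$ over any $n$ consecutive generations is at most $\tau(1+2n\rho)$ in absolute value.

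Suppose that the first exit from $\mathcal J$ is upward, at time $t$. Let $s<t$ be the last time with $a_s\le1+\nu/4$. Such a time exists by the initial condition. By (19),
$$a_t-a_s\le4\gamma-(t-s-1)\frac{\gamma\rho}{2(1+K)}+\tau\big(1+2(t-s)\rho\big)\le4\gamma+\tau(1+2K)\le\frac\nu2.$$
This contradicts $a_t>1+\nu$. A downward exit is excluded in the same way, using the last time with $a_s\ge1-3\nu$. Since $4\nu\le3\sqrt\gamma$, the first claim follows.

*Step 5 (perturbed objectives).* Define $M_t$ and $R_t$ as the same functions of the state, the mutations and the ranks as on the sphere. Then (19) remains an identity. Before exit, all queries lie within $3\sigma_0$ of $\theta$. After removing a constant, which does not affect ranks, each log-value is therefore shifted by at most $1/d$.

Each exceptional event in Step 4 concerns one window of at most $\lambda\lceil1/\rho\rceil=O(d^2)$ evaluations. On the sphere it has probability at most $e^{-cd}$, conditionally on any state at the start of the window. By (4), the likelihood ratio of the perturbed window to the unperturbed one, stopped at exit, has second moment at most $\exp(3L\cdot O(d^2)/d^2)=O(1)$. By Cauchy–Schwarz, the event has probability $O(e^{-cd/2})$ under the perturbed objective. Step 4 then applies with a smaller $c$. ∎

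## Appendix E: Proofs of the Law and Its Extension

Very large generations are handled by a direct estimator. In that regime, a constant factor per generation does not affect the exponent.

**Lemma 4.** There is a constant $C_*$ with the following property. Given $m$ and $\sigma$ with $\|m-\theta\|\le\sigma$, one rank-based generation of at most $n$ evaluations, where $n\ge2d$, produces $m'$ such that
$$\|m'-\theta\|^2\le C_*\sigma^2d^2/n$$
with probability at least $1-e^{-d}$.

*Proof.* Put $a=(m-\theta)/(2\sigma)$ and $v=2a/(1+\|a\|^2)$, so that $\|v\|\le4/5$. For each coordinate vector $e_j$, make $n'=\lfloor n/(2d)\rfloor$ independent comparisons between $m+2\sigma e_j$ and $m-2\sigma e_j$. The first point wins with probability
$$p_j=\Pr\Big(\varepsilon'-\varepsilon>\log\frac{1+v_j}{1-v_j}\Big).$$
The density of $\varepsilon'-\varepsilon$ is positive and continuous. Hence the map $v_j\mapsto p_j$ on $[-4/5,4/5]$ has a Lipschitz inverse.

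Clip each empirical frequency $\hat p_j$ to the range of this map, invert it, and project the resulting vector onto the ball of radius $4/5$. Then apply the formula $a=v/(1+\sqrt{1-\|v\|^2})$, which is Lipschitz on that ball. This yields $\hat a$ with $\|\hat a-a\|\le C\|\hat p-p\|$.

The errors $\hat p_j-p_j$ are independent, with variance proxy $1/(4n')$. By (6), $\mathbb Ee^{n'\|\hat p-p\|^2}\le2^{d/2}$. So $\|\hat p-p\|^2\le2d/n'$ except with probability $e^{-d}$. Take $m'=m-2\sigma\hat a$. ∎

**Proof of Theorem 1.** Part (a) follows from Theorem 3, the AM–GM inequality, and the bound $\log(1+(1+\delta)x)\le(1+\delta)\log(1+x)$.

For part (b), note that $\|\theta\|^2\to1$ in probability. Use Lemma 1 to choose $\lambda_0\ge4/\delta$ and weights with $\kappa^2\ge(1-\delta/2)I$. Put $n=\lfloor B/T\rfloor$. Choose a large constant $K_1$ such that
$$\log\frac n{4C_*d^2}\ge(1-\delta)\log\Big(1+\frac{I(n+1)}{d^2}\Big)\qquad\text{whenever }n>K_1d^2.$$
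Enlarge $K$ so that $K\ge IK_1$. Then take $\gamma\le\delta^2/36$ small enough for Theorem 4. Its failure probability is $o(1)$, because $\log B=o(d)$.

*Case $\lambda_0\le n\le K_1d^2$.* Run the ES for $T$ generations with $\lambda=n\ge(1-\delta/4)B/T$. Theorem 4 and concavity of the logarithm give
$$\log\frac1{r_B}\ge T\log\Big(1+(1-\delta)\frac{IB}{Td^2}\Big)-3\sqrt\gamma\ge(1-\delta)\Lambda(B,T)-\delta.$$

*Case $n<\lambda_0$.* Run the ES with $\lambda=\lambda_0$ for $\lfloor B/\lambda_0\rfloor\le T$ generations. Here $\rho\to0$, so
$$\log(1/r_B)\ge(1-\delta)IB/d^2-3\sqrt\gamma-o(1).$$
This suffices because $\Lambda(B,T)\le IB/d^2$.

*Case $n>K_1d^2$.* Apply Lemma 4 in each generation, starting from $m=0$ and $\sigma=2$. With probability $1-o(1)$ we get $r_B\le4(C_*d^2/n)^T$. The choice of $K_1$ gives the claim.

If $B/T=O(d^2)$, choose $K_1$ large enough that the last case does not occur. ∎

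**Proof of Theorem 5.** The hypotheses imply $\Lambda(B,T)\to\infty$. The class $\mathcal F_\beta$ contains every sphere with $\|\theta\|\le2$. The second claim therefore follows from Theorem 1(a), applied with $\delta/2$.

For the first claim, put $\tau=c_0(d\beta)^{-2}$, where $c_0$ is a small absolute constant. Take the empirical median of $O(d\tau^{-2})$ values $Y(x)$, subtract the median of $\varepsilon$, and exponentiate. By Hoeffding's inequality, this gives $\hat f(x)$ with
$$|\hat f(x)-f(x)|\le\tau f(x)$$
except with probability $e^{-d}$. We use $e^{o(d)}$ such estimates, so we may assume that all are accurate. If an observed value is zero, we output that point.

*Step 1 (approaching the optimum).* On $\mathcal F_\beta$,
$$2f\le\|\nabla f\|^2\le2\beta f,\qquad f(x+v)\le2f(x)+\beta\|v\|^2.$$
Forward differences of $\hat f$ with increment $(\tau\hat f(x))^{1/2}$ thus give a vector $g$ with
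$$\|g-\nabla f(x)\|\le C\beta\sqrt{d\tau f(x)}\le\tfrac12\|\nabla f(x)\|.$$
Consequently $f(x-g/\beta)\le(1-3/(4\beta))f(x)$. Start at the origin, where $f\le2\beta$. After $O(\beta\log(d\beta))$ steps we reach $x_0$ with $f(x_0)\le\tau^4$, and hence $\|x_0-\theta\|\le\sqrt2\,\tau^2$.

*Step 2 (learning the metric).* Take second differences of $\hat f$ at $x_0$ with increment $\tau^2$. All the values involved are $O(\beta\tau^4)$, so each entry of $\nabla^2f(\theta)$ is estimated within $O(\beta\tau)$. The resulting symmetric matrix $\hat H$ has operator-norm error $O(d\beta\tau)$, and in particular $\hat H\succeq\mathrm{Id}/2$. For $\|x-\theta\|\le5\tau$, Taylor's theorem gives
$$f(x)=\tfrac12(x-\theta)^\top\hat H(x-\theta)\,\big(1+O(d\beta\tau)\big).$$
For small $c_0$, the perturbation hypothesis of Theorem 4 therefore holds in the coordinates $x\mapsto\hat H^{1/2}x$, with $\sigma_0=\tau$.

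*Step 3 (running the ES).* In the new coordinates, $x_0$ lies within $O(\sqrt\beta\,\tau^2)=o(\tau)$ of $\theta$. Any $m_0$ at distance $\tau$ from $x_0$ then satisfies the initial condition of Theorem 4.

Steps 1 and 2 use $o((d\beta)^8)=o(T)$ evaluations, and hence $o(T)$ generations. Run the ES on the remaining budget and depth, as in the first two cases of the proof of Theorem 1(b), with $\delta/2$ in place of $\delta$. Only an $o(1)$ fraction of each has been spent, and $\Lambda(B,T)\to\infty$. Hence $\log(1/r_B)\ge(1-\delta)\Lambda(B,T)$ with probability $1-o(1)$. ∎
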